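# A Curvature Barrier for the Maximum Principle and Applications to Discrete-Weight Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of successive approximations (MSA) of Li and Hao trains binary and ternary networks by maximizing a Hamiltonian with a penalty $\rho$ on weight changes. Pontryagin's maximum principle is its fixed-point condition at $\rho=0$. We prove a lower bound on how closely training can approach this condition. For smooth networks with Gaussian inputs of dimension $d$ and a first layer of fixed width, reaching a fixed point with $2\rho$ below the average curvature of the loss requires $\Omega(d)$ forward and backward passes, unless the co-state is small. The bound allows arbitrary update rules, unlimited computation, and exceptions on a constant fraction of the weights. It is sharp for Li and Hao's regression example with label noise: the MSA terminates in $O(\log\log d)$ iterations above the barrier, and every method needs $\Omega(d)$ passes below it. We also give an example in which the optimum lies far below the barrier, so the obstruction is one of access rather than existence.

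## 1. Introduction

Training a layer with discrete weights is the problem

$$\min_{\theta\in A^{d\times m}}J(\theta),$$

where $A=\{-1,+1\}$ or $A=\{-1,0,+1\}$. Li and Hao (2018) treat it as a problem of optimal control. A forward pass computes the states, a backward pass computes the co-states, and the new weights maximize a Hamiltonian. The fixed points of this procedure are the solutions of Pontryagin's maximum principle (PMP).

Their error estimate leads them to add a quadratic penalty of strength $\rho$, which they recommend decreasing during training. They leave two questions open: to what extent the PMP applies to discrete weights, and whether the penalized algorithms converge. The questions are linked, because a fixed point with penalty $\rho$ satisfies the PMP up to an error proportional to $\rho$.

In this paper, we ask how small this error can be made. The answer is governed by the average Hessian of the loss with respect to the output of the layer. When $2\rho$ is below its least eigenvalue, the MSA cannot settle in a sublinear number of iterations at weights whose co-state is bounded away from zero. No other method based on forward and backward passes can find such a fixed point either. For noisy linear regression, a suitable schedule of penalties matches this barrier exactly.

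Sec. 2 defines the penalized principle and the class of methods. Sec. 3 states the main result, Theorem 1, and Sec. 4 applies it to binary and ternary networks. Related work and open questions appear in Sec. 5 and 6. The proofs are in Appendices A–C.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The least eigenvalue of a symmetric matrix $Q$ is $\mu(Q)$. A single row of a matrix is treated as a column vector.

## 2. The Maximum Principle for Discrete Weights

Let $X\in\mathbb R^{S\times d}$ have the training inputs $x_s$ as its rows. The first layer has weights $\theta\in A^{d\times m}$ and outputs $z_s=\theta^Tx_s/\sqrt d$. The later layers have weights $w$ in a finite set $\mathcal W$. We absorb these layers, the labels and the terminal loss into functions $\ell_s^w:\mathbb R^m\to\mathbb R$, and set

$$J(\theta,w)=\frac dS\sum_{s=1}^S\ell_s^w(z_s).$$

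The factor $d$ makes the scaling agree with the regression example of Li and Hao. Define

$$p_s=-\frac{\sqrt d}{S}\nabla\ell_s^w(z_s),\qquad M=X^Tp,\qquad Q=\frac1S\sum_{s=1}^S\nabla^2\ell_s^w(z_s).$$

The matrix $p\in\mathbb R^{S\times m}$, with rows $p_s$, is the co-state associated with $X\theta$. We call $Q$ the *curvature*.

### 2.1 The Penalized Maximum Principle

The summed Hamiltonian of the first layer is $\phi\mapsto\langle M,\phi\rangle-\lambda\|\phi\|_F^2$, where $\lambda\ge0$ promotes sparsity in the ternary case. The MSA subtracts $\rho\|\phi-\theta\|_F^2$ and maximizes over $\phi$. This maximization separates over rows. We say that row $i$ is **$\rho$-stable** if

$$\theta_i\in\arg\max_{\tau\in A^m}\Big[\langle M_i,\tau\rangle-\lambda\|\tau\|^2-\rho\|\tau-\theta_i\|^2\Big].\tag{1}$$

At a fixed point of the MSA, every row is $\rho$-stable. The condition becomes stronger as $\rho$ decreases, and at $\rho=0$ it is the maximization condition of the PMP. For binary weights it reads $\theta_{ij}M_{ij}\ge-2\rho$ for all $j$.

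### 2.2 Forward–Backward Methods

A *forward–backward method* knows all the functions $\ell_s^w$, but accesses the inputs only through products $Xv$ and $X^Tu$. It chooses the real vectors $v$ and $u$ adaptively, by any measurable and possibly randomized rule. At the end it outputs a pair $(\theta,w)$.

One MSA iteration uses $2m$ products, as does one step of back-propagation. A mini-batch corresponds to a vector $u$ supported on that batch. The class therefore contains the MSA with any penalties and moving averages, BinaryConnect, and methods that train real weights before rounding them. We place no restriction on memory, running time or continuity.

## 3. The Curvature Barrier

Fix $\Lambda\ge2$ and $\varepsilon>0$, which may depend on $d$. We make the following assumptions.

- **(A1)** The entries of $X$ are independent standard Gaussians. Also $\Lambda^{-1}\le S/d\le\Lambda$, $m\le\Lambda$ and $\lambda\le\Lambda$.
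- **(A2)** Each Hessian $\nabla^2\ell_s^w$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, in operator norm. For each $w$, $\sum_s\|\nabla\ell_s^w(0)\|^2\le\Lambda^2S$.
- **(A3)** The losses are determined by $XT$ and by randomness independent of $X$, where $T\in\mathbb R^{d\times n_0}$ is a fixed matrix with orthonormal columns. Also $n_0\le\varepsilon d$ and $\log|\mathcal W|\le\varepsilon d$.

Assumption (A3) allows the labels to come from any noisy teacher with $n_0$ first-layer units. The method may even know $T$. When $n_0=0$, the labels are independent of the inputs.

Assumption (A2) covers linear regression. It also covers tanh or sigmoid networks of any fixed size with bounded labels and squared or cross-entropy loss. It excludes ReLU, and our setting excludes batch normalization. No convexity is assumed.

**Theorem 1 (Curvature Barrier).** *There is an absolute constant $C_0$ with the following property. Let (A1)–(A3) hold with $\varepsilon\le\Lambda^{-C_0}$, and let $(\theta,w)$ be the output of a forward–backward method using at most $\varepsilon d$ products. With probability at least $1-3e^{-\varepsilon d}$, the following implication holds.*

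*If all but at most $\varepsilon d$ rows of $\theta$ are $\rho$-stable for some $\rho$ with*

$$2\rho\le\mu(Q)-\frac1\Lambda,\tag{2}$$

*then:*

1. $\|p\|_F^2\le\Lambda^{C_0}/\log(1/\varepsilon)$;
2. *if $n_0=0$, also $\|\theta\|_F^2\le\varepsilon^{1/7}d$.*

*Proof.* We use Gaussian integration by parts and a backward induction over the products. See Appendix A. ∎

Let us interpret the theorem for fixed $\Lambda$ and large $d$. Suppose a method uses $o(d)$ products and reaches a solution of the PMP whose curvature is bounded below by a positive constant. Part 1 applies for every small $\varepsilon$, so the co-state tends to zero. Thus the accessible solutions are asymptotically *singular*: the co-state that should select the weights vanishes.

For binary weights and independent labels, even this exception disappears. Indeed $\|\theta\|_F^2=md$, so the conclusion of part 2 is impossible.

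The mechanism is as follows. Condition (2) forces the rows of the corrected field $M+\theta Q$ into separated cells, one for each value of $\theta_i$. The weights are then a locally constant function of this field. Integration by parts shows that they are almost uncorrelated with the randomness revealed by the last pass. This in turn lets us repeat the argument one pass earlier, and the errors contract instead of accumulating. On reaching the first pass, we find that the field is approximately a shifted Gaussian with covariance $p^Tp$. Unless $p$ is small, such a field has mass between the cells.

**Remark 1.** The order of the product count is optimal, since $d$ products reveal $X$. Some condition on curvature is also necessary: for linear losses, one binary Hamiltonian maximization solves the PMP.

## 4. Consequences for Networks with Discrete Weights

### 4.1 Binary Networks

We return to the regression example in Appendix D of Li and Hao, with one output and Gaussian inputs:

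$$J(\theta)=\frac1{2S}\|y-X\theta\|^2,\qquad\theta\in\{-1,+1\}^d.$$

Here $\ell_s(z)=\frac12(z-y_s/\sqrt d)^2$, $p=(y-X\theta)/S$ and $Q=1$. Put $r_i=-\theta_iM_i$ and $\Sigma=X^TX/S$. Without averaging, the MSA flips weight $i$ exactly when $r_i\ge2\rho$.

Flipping a set $I$ of weights changes the loss by

$$-2\sum_{i\in I}r_i+2\,\theta_I^T\Sigma_{II}\theta_I.\tag{3}$$

Every minimizer therefore has $r_i\le\Sigma_{ii}$. With high probability, it satisfies the penalized principle with $2\rho=1+o(1)$. We show that the constant $1$ is exactly what training can attain. The upper bound uses the following schedule.

> **Algorithm 1: Binary MSA with a Rising Penalty**
>
> Parameters: $\gamma\in(0,1)$ and a small $\beta>0$.
>
> 1. While more than $\lfloor\beta d\rfloor$ weights have $r_i\ge1+\gamma/2$, take an MSA step with $2\rho$ equal to the $\lfloor\beta d\rfloor$-th largest $r_i$.
> 2. For $j=0,1,2,\dots$, take an MSA step with $2\rho=1+\gamma-\gamma2^{-j-1}$.

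**Theorem 2 (Sharp Threshold for the Penalty).** *Let $S/d$ converge to a positive constant. Let $y=X\theta^*+\sigma\sqrt d\,\xi$, where $\theta^*$ is binary, $\sigma>0$ is fixed, and $\xi$ is an independent standard Gaussian vector. For every $\gamma\in(0,1)$ there are constants $\beta,\varepsilon>0$ such that:*

1. *With probability tending to one, Algorithm 1 stops changing the weights after $O(\log\log d)$ iterations, from every initial point. All its final weights are $\rho$-stable for $2\rho=1+\gamma$.*
2. *Every forward–backward method using at most $\varepsilon d$ products leaves more than $\varepsilon d$ weights unstable for $2\rho=1-\gamma$, with probability $1-e^{-\Omega(d)}$.*

*Proof.* See Appendix B. ∎

Part 2 limits every schedule that drives the penalty below the barrier. Consider the full-batch MSA with averaging parameters $\alpha_k\in[0,1]$, and suppose that

$$\sum_k(1-\alpha_k)=\infty,\qquad\limsup_k2\rho_k\le1-\gamma.$$

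If the weights were constant from iteration $\lfloor\varepsilon d/2\rfloor$ onward, the moving average would converge to their matrix $M$. Any weight with $r_i>1-\gamma$ would then flip. Hence, with high probability, the algorithm has not converged by that iteration.

**Remark 2.** The logarithm in Theorem 1 has the right order. At $\theta=\theta^*$, conditionally on $\xi$, the $M_i$ are independent $N(0,\|p\|^2)$ variables. The expected fraction of unstable weights at $2\rho=1/2$ is therefore at most $\exp(-1/(8\|p\|^2))$. The noiseless example studied by Li and Hao is the singular case $p=0$.

One might suspect that fixed points below the barrier simply do not exist. The next example shows that the optimum itself can be one.

**Proposition 1 (Solutions That Are Hard to Reach).** *Let $S=\lfloor d/\log^2d\rfloor$, and let $y$ be a standard Gaussian vector independent of $X$. There is an absolute constant $C$ such that each of the following holds with probability tending to one.*

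1. *Every minimizer of $J$ has all its weights $\rho$-stable for some $\rho=d^{-\Omega(\log d)}$.*
2. *Any given method using at most $d/(\log d)^C$ products fails to make all weights $\rho$-stable, even for $2\rho=1-1/\log^2d$.*

*Proof.* See Appendix C. ∎

### 4.2 Ternary Networks

Part 1 of Theorem 1 applies unchanged to ternary weights. Part 2 now becomes a statement about sparsity, because $\|\theta\|_F^2$ counts the non-zero weights.

Suppose the labels are independent of the inputs and $\Lambda$ is fixed. A method that reaches a fixed point satisfying (2) with $o(d)$ products must then set all but $o(d)$ first-layer weights to zero. This holds even when $\lambda=0$. A small penalty $\rho$ can therefore force sparsity by itself. We do not claim that this explains the sparse networks observed by Li and Hao, whose experiments lie outside our assumptions.

## 5. Discussion and Related Work

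The discrete-time PMP is a necessary condition under convexity assumptions (Halkin, 1966). Without convexity, approximate versions hold for small time steps (Mordukhovich and Shvartsman, 2004). These results describe conditions satisfied by an optimum. Theorem 1 concerns which conditions an algorithm can meet, and Proposition 1 shows that the two can be far apart.

Several works study the failure of quantized training to settle. Bai, Wang and Liberty (2019) show that fixed points of BinaryConnect obey a restrictive sign condition, essentially (1) with $\rho=0$. Eamaz (2026) shows that if straight-through training stops while its step sizes still allow motion, the last layer is optimal among real weights in the same range. Jeong, Xin and Yin (2025) prove repeated escape from the teacher under label noise. These statements concern particular update rules. Our bound covers all forward–backward methods and locates a positive critical penalty. In particular, it covers the Bop optimizer of Helwegen et al. (2019), which also thresholds a moving average.

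The closest mathematical work concerns *gapped states* of spin glasses, in which every single flip has a cost bounded away from zero. By (3), our binary regression fixed points with $2\rho<1$ are states of this kind. Their existence in spin glasses and random graphs was studied by Minzer, Sah and Sawhney (2023) and by Dandi, Gamarnik and Zdeborová (2023). The expectation that efficient dynamics miss such states comes from physics (Müller and Wyart, 2015; Behrens et al., 2022).

Huang and Sellke (2025) proved that low-degree polynomial algorithms cannot find gapped states of the Sherrington–Kirkpatrick model. They also treated Langevin dynamics over dimension-free times in spherical models. Their arguments use the stability of the algorithm under perturbations of the data, and no such stability is known for a long run of a threshold rule. Theorem 1 needs none, and it also allows non-quadratic losses and a teacher. The two classes of algorithms are not directly comparable, since a low-degree polynomial may read the entire matrix.

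Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) bound the estimation error of Lipschitz first-order methods over a constant number of iterations. Braverman et al. (2020) prove a linear query lower bound for ill-conditioned real-valued regression. In Theorem 2, the design can be arbitrarily well conditioned.

Our proof borrows two ideas. Lemma 1 is the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). The term $\theta Q$ is an Onsager correction in the sense of Thouless, Anderson and Palmer (1977). The new ingredient is the backward induction, whose error does not grow with the number of passes.

## 6. Conclusion and Outlook

We have shown that curvature limits how accurately discrete-weight training can satisfy the maximum principle. For noisy regression the limit is exact, and crossing it raises the cost from $O(\log\log d)$ passes to $\Omega(d)$.

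Three questions remain. Theorem 1 allows the width $m$ to grow only as a small power of $d$, and wider layers need another argument. We have proved sharpness only for regression, and for interacting neurons the true barrier may exceed $\mu(Q)$. Finally, we have not determined the smallest penalty for which fixed points exist in the setting of Theorem 2.

# Appendix

We use standard net bounds and the inequalities of Hoeffding and Bernstein (Vershynin, 2018). We also use the following bound of Davidson and Szarek (2001). For a standard Gaussian matrix $\Gamma\in\mathbb R^{q\times k}$, with probability at least $1-2e^{-t^2/2}$,

$$\big|\,\|\Gamma v\|-\sqrt q\,\big|\le\sqrt k+t\quad\text{for all unit vectors }v.\tag{4}$$

## A. Proof of Theorem 1

We begin with two lemmas. For a matrix $F$, we write $F_{\le n}$ for its first $n$ columns, and define $F_{>n}$ and $F_{\ge n}$ similarly.

**Lemma 1 (Gaussian Conditioning).** *Suppose a method computes $Xv_1,X^Tu_1,\dots,Xv_N,X^Tu_N$ in this order, and the matrices $V=(v_n)$ and $U=(u_n)$ have orthonormal columns. On an enlarged probability space there are matrices $F=(f_n)\in\mathbb R^{S\times N}$ and $G=(g_n)\in\mathbb R^{d\times N}$, and a standard Gaussian matrix $\Xi\in\mathbb R^{N\times N}$, with the following properties.*

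*The vectors $f_n$ and $g_n$ are revealed with $Xv_n$ and $X^Tu_n$, respectively. Each is standard Gaussian conditionally on the preceding history. Whenever $\theta=Va$ and $p=Ub$,*

$$X\theta=Fa+UG^T\theta-U\Xi a,\qquad X^Tp=Gb+VF^Tp-V\Xi^Tb.\tag{5}$$

*Proof.* Let $\Pi_n$ and $\Pi_n'$ project onto the orthogonal complements of $u_1,\dots,u_n$ and $v_1,\dots,v_n$. Take $\Xi$ independent of everything else, and put

$$f_n=\Pi_{n-1}Xv_n+\sum_{j<n}\Xi_{jn}u_j,\qquad g_n=\Pi_n'X^Tu_n+\sum_{j\le n}\Xi_{nj}v_j.$$

The history consists of the randomness of the method and the label noise, the answers so far, and the entries of $\Xi$ already used.

Before the product $Xv_n$, the unexplored block $\Pi_{n-1}X\Pi'_{n-1}$ is conditionally standard Gaussian on its subspaces. The same holds for $\Pi_{n-1}X\Pi_n'$ before $X^Tu_n$. This follows by induction: each answer reveals one column or row of the current block, in bases determined by the history, and the rest of the block is independent of it. Every entry of $\Xi$ is used once, so $f_n$ and $g_n$ have the stated laws.

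Summing the differences between successive unexplored blocks gives

$$X-\Pi_NX\Pi_N'=FV^T+UG^T-U\Xi V^T.$$

Since $\Pi_N'\theta=0$ and $\Pi_Np=0$, this yields (5). ∎

**Lemma 2 (Uniform Integration by Parts).** *Let $R\ge\max(2,m)$, $1\le k\le N\le q$ and $0<\nu<1$. Fix:*

- *a subspace $E\subset\mathbb R^q$ of dimension at most $2N$;*
- *maps $\psi_1,\dots,\psi_q:\mathbb R^m\to\mathbb R^m$ whose Jacobians are bounded by $R$ and $R$-Lipschitz, with $\sum_i\|\psi_i(0)\|^2\le R^2q$;*
- *an $R$-Lipschitz function $\omega:\mathbb R^m\to[0,1]$.*

*Let $\Gamma\in\mathbb R^{q\times k}$ be standard Gaussian. For an absolute constant $C$, outside an event of probability at most*

$$\exp\big(CNm\log(R/\nu)-\nu^2q/R^C\big),$$

*the following holds. For all $x\in\mathbb R^{q\times m}$ with columns in $E$ and $\|x\|_F\le R\sqrt q$, and all $b\in\mathbb R^{k\times m}$ with $\|b\|_F\le R$, the matrix $Y=x+\Gamma b$ satisfies*

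$$\Big\|\Gamma^T\psi(Y)-b\sum_iD\psi_i(Y_i)^T\Big\|_F\le\nu q,\tag{6}$$

$$\Big|\sum_i\big(\omega(Y_i)-\mathbb E_\zeta\,\omega(x_i+b^T\zeta)\big)\Big|\le\nu q.\tag{7}$$

*Here $\psi(Y)$ has rows $\psi_i(Y_i)$, and $\zeta\sim N(0,I_k)$.*

*Proof.* Fix $x$, $b$ and a test matrix $e\in\mathbb R^{k\times m}$ with $\|e\|_F\le1$. The inner product of $e$ with the matrix in (6) is

$$\sum_i\Big[\langle e^T\Gamma_i,\psi_i(x_i+b^T\Gamma_i)\rangle-\langle e,bD\psi_i(Y_i)^T\rangle\Big].$$

The summands are independent, and they have mean zero by Gaussian integration by parts.

Subtract $\sum_i\langle e^T\Gamma_i,\psi_i(x_i)\rangle$, which is a centered Gaussian of variance at most $R^Cq$. Each remaining summand is bounded in absolute value by $R\|e^T\Gamma_i\|\|b^T\Gamma_i\|+R^2$, so it has sub-exponential norm at most $CR^2$. By the Gaussian tail bound and Bernstein's inequality, the full sum exceeds $\nu q/2$ in absolute value with probability at most $4\exp(-\nu^2q/R^C)$. Hoeffding's inequality gives the same bound for the sum in (7).

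By (4), $\|\Gamma\|_2\le3\sqrt q$ except with probability $2e^{-q/2}$. On this event, both sums are $R^Cq$-Lipschitz in $(x/\sqrt q,b,e)$. For the Jacobian and $\omega$ terms, this uses $\sum_i\|Y_i-Y_i'\|\le\sqrt q\,\|Y-Y'\|_F$.

The parameters range over a ball of radius $O(R)$ in dimension at most $4Nm$. A union bound over a net of mesh $\nu/(2R^C)$ finishes the proof. ∎

**Proof of Theorem 1.** We may assume $\varepsilon d\ge1$, since otherwise the probability bound is trivial. Put

$$\delta=\varepsilon^{1/6},\qquad\gamma=1/\Lambda.$$

The symbol $\lesssim$ hides a factor $\Lambda^C$, where $C$ is absolute and independent of $C_0$. Taking $C_0$ large makes $\delta$ smaller than any fixed negative power of $\Lambda$.

*Step 1: Normal form.* Let the first $n_0$ forward products use the columns of $T$. After these, the losses are determined by the history.

Next run the method. When it finishes, query the columns of $\theta$, compute $p$, and query the columns of $p$. Orthogonalize each query against earlier queries of the same type, replacing a redundant query by a new direction. Insert extra queries so that the two types alternate.

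We obtain the setting of Lemma 1, with a deterministic number of rounds satisfying

$$N\le4\Lambda\varepsilon d<\min(S,d),$$

and with $V_{\le n_0}=T$, $\theta=Va$ and $p=Ub$.

*Step 2: Separated cells.* Fix a $\delta$-net $\mathcal Q$, in operator norm, of the symmetric $m\times m$ matrices of norm at most $\Lambda$. We may take $|\mathcal Q|\le(3\Lambda/\delta)^{m^2}$.

For $\hat Q\in\mathcal Q$, put $2\hat\rho=\mu(\hat Q)-\gamma/2$. For $\tau\in A^m$, let $C_\tau$ be the closed convex set of all $k\in\mathbb R^m$ such that

$$\langle k-\hat Q\tau,\tau'-\tau\rangle-\lambda(\|\tau'\|^2-\|\tau\|^2)\le\hat\rho\|\tau'-\tau\|^2\quad\text{for all }\tau'\in A^m.\tag{8}$$

If $k\in C_\tau$ and $k'\in C_{\tau'}$, adding the two inequalities gives

$$\langle k-k',\tau-\tau'\rangle\ge\frac\gamma2\|\tau-\tau'\|^2.\tag{9}$$

Distinct cells are therefore at distance at least $\gamma/2$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/100]$ and to $0$ on $[1/25,\infty)$. With sums over the non-empty cells, define

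$$\chi_\tau(k)=\chi\big(\operatorname{dist}(k,C_\tau)^2/\gamma^2\big),\qquad\Psi=\sum_\tau\tau\chi_\tau,\qquad\omega=1-\sum_\tau\chi_\tau.$$

The supports of the $\chi_\tau$ are disjoint, and the squared distance to a closed convex set has a $2$-Lipschitz gradient. Hence the sizes of $\Psi$ and $D\Psi$, and the Lipschitz constants of $D\Psi$ and $\omega$, are all $\lesssim1$. Moreover:

- Within distance $\gamma/10$ of $C_\tau$, we have $\Psi=\tau$, $D\Psi=0$ and $\omega=0$.
- At distance at least $\gamma/5$ from every cell, we have $\omega=1$.

*Step 3: A good event.* Apply Lemma 2 with $\nu=\delta^2$ and with $R$ a sufficiently large absolute power of $\Lambda$, in the following cases.

| Matrix $\Gamma$ | Subspace $E$ | Function | Range |
|---|---|---|---|
| $F_{>n}$ | span of $F_{\le n}$ and $U_{\le n}$ | $\psi_s=\nabla\ell_s^w$ | $n_0\le n<N$, $w\in\mathcal W$ |
| $G_{\ge n}$ | span of $G_{\le n-1}$ and $V_{\le n}$ | $\psi_i=\Psi$ | $1\le n\le N$, $\hat Q\in\mathcal Q$ |
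| $G$ | span of $T$ | $\omega$ | $\hat Q\in\mathcal Q$ |

In each case, the subspace and the functions are determined before the first column of $\Gamma$ is revealed. Lemma 2 therefore applies conditionally on that history. In the second case, it is essential that $v_n$ is chosen before $g_n$ is revealed.

The logarithm of the number of applications is $\lesssim\delta^6d\log(1/\delta)$, as is $Nm\log(R/\nu)$. The negative term in the exponent has size $\gtrsim\delta^4d$. Thus all these conclusions hold together except with probability $e^{-\delta^5d}$.

We also require

$$\|X\|_2,\|F\|_2,\|G\|_2\lesssim\sqrt d,\qquad\|\Xi\|_2\le\delta\sqrt d,\qquad\max_{|B|\le\delta^{3/2}d}\|G_B\|_2\le\sqrt{\delta d},\tag{10}$$

where $G_B$ consists of the rows indexed by $B$. These bounds follow from (4). For the last, each set fails with probability at most $2e^{-\delta d/8}$, and there are $\exp(O(\delta^{3/2}d\log(1/\delta)))$ sets.

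The total failure probability is at most $3e^{-\varepsilon d}$. From now on, we work on the good event and assume the hypothesis of the implication. By (A2) and (10),

$$\|a\|_F=\|\theta\|_F\lesssim\sqrt d,\qquad\|b\|_F=\|p\|_F\lesssim1.$$

Together with (10), these estimates give the bounds on $x$ and $b$ required in every use of Lemma 2 below.

Choose $\hat Q\in\mathcal Q$ within $\delta$ of $Q$, and put

$$K=M+\theta\hat Q.$$

Condition (2) gives $\rho\le\hat\rho$. Hence $K_i\in C_{\theta_i}$ for every $\rho$-stable row.

*Step 4: Backward induction.* We prove that

$$\|G_{>n}^T\theta\|_F\le\delta d\qquad\text{for }n=N,N-1,\dots,n_0.\tag{11}$$

The case $n=N$ is trivial. Assume (11) for some $n\ge n_0$.

First consider the samples. Let $Z=X\theta/\sqrt d$ and

$$Z^n=\frac{F_{\le n}V_{\le n}^T\theta+U_{\le n}G_{\le n}^T\theta}{\sqrt d}+F_{>n}\frac{V_{>n}^T\theta}{\sqrt d}.$$

By (5), (10) and (11), $\|Z-Z^n\|_F\lesssim\delta\sqrt d$. The first case of Step 3 gives

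$$\Big\|F_{>n}^T\nabla\ell^w(Z^n)-\frac{V_{>n}^T\theta}{\sqrt d}\sum_s\nabla^2\ell_s^w(Z_s^n)\Big\|_F\le\delta^2S.$$

For $n=N$ the left side is empty. By (A2), replacing $Z^n$ with $Z$ changes each term by $\lesssim\delta d$. Multiplying by $\sqrt d/S$, we obtain

$$\|F_{>n}^Tp+V_{>n}^T\theta Q\|_F\lesssim\delta\sqrt d.\tag{12}$$

Now consider the weights. By (5),

$$M+\theta Q=Gb+V(F^Tp+V^T\theta Q)-V\Xi^Tb.$$

Define

$$K^n=Gb+V_{\le n}\big(F_{\le n}^Tp+V_{\le n}^T\theta Q\big).$$

Then (10), (12) and $\|Q-\hat Q\|_2\le\delta$ imply

$$\|K-K^n\|_F\lesssim\delta\sqrt d.\tag{13}$$

Let $B$ contain the unstable rows and the rows with $\|K_i-K_i^n\|>\gamma/10$. By (13), $|B|\lesssim\delta^2d$, and in particular $|B|\le\delta^{3/2}d$. Step 2 gives

$$\Psi(K_i^n)=\theta_i,\qquad D\Psi(K_i^n)=0,\qquad\omega(K_i^n)=0\qquad(i\notin B).\tag{14}$$

Suppose $n>n_0$. The columns of $K^n-G_{\ge n}U_{\ge n}^Tp$ lie in the span of $G_{\le n-1}$ and $V_{\le n}$. The second case of Step 3 and (14) therefore give

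$$\|G_{\ge n}^T\Psi(K^n)\|_F\lesssim\delta^2d+|B|\lesssim\delta^2d.$$

The matrix $\theta-\Psi(K^n)$ is supported on $B$ and has Frobenius norm $\lesssim\delta\sqrt d$. The last bound in (10) gives

$$\|G_{\ge n}^T(\theta-\Psi(K^n))\|_F\lesssim\delta^{3/2}d.$$

Consequently $\|G_{\ge n}^T\theta\|_F\le\Lambda^C\delta^{3/2}d\le\delta d$, which is (11) for $n-1$. No constant depends on $n$, so the induction is complete. The argument also establishes (13) and (14) at $n=n_0$.

*Step 5: Proof of part 1.* Assume $p\ne0$. We have $K^{n_0}=x+Gb$, where the columns of $x$ lie in the span of $T$ and $\|x\|_F\lesssim\sqrt d$. By (14) and the third case of Step 3,

$$\frac1d\sum_i\mathbb E_\zeta\,\omega(x_i+b^T\zeta)\lesssim\delta^2.\tag{15}$$

We now bound the left side from below. Decompose $b^T\zeta=te+\zeta'$, where $e$ is a leading unit eigenvector of $b^Tb$, $t\sim N(0,\|b\|_2^2)$, and $\zeta'$ is independent of $t$. At least half the rows satisfy $\|x_i\|\lesssim1$. Also $\|\zeta'\|\lesssim1$ with probability at least $1/2$. Fix such a row and such a value of $\zeta'$, and choose $j$ with $|e_j|\ge m^{-1/2}$.

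Changing only coordinate $j$ in (8) shows that there is an $R_0\lesssim1$ with the following property. If $k\in C_\tau$, then $k_j>R_0$ forces $\tau_j=1$, and $k_j<-R_0$ forces $\tau_j=-1$.

For some $R_1\lesssim1$, the segment

$$\{x_i+\zeta'+te:|t|\le R_1\}$$

contains points with $j$-th coordinate above $R_0+1$ and below $-R_0-1$. It cannot lie in the open $\gamma/4$-neighborhood of a single cell. These neighborhoods are disjoint and the segment is connected, so some point of the segment lies outside all of them.

It follows that $\omega=1$ on an interval of values of $t$ of length $\gamma/10$, contained in $[-R_1-1,R_1+1]$. Since $\|p\|_F/\sqrt m\le\|b\|_2\lesssim1$, the left side of (15) is at least

$$\Lambda^{-C}\exp\big(-\Lambda^C/\|p\|_F^2\big).$$

Comparison with (15) gives $\exp(-\Lambda^C/\|p\|_F^2)\le\delta$, which proves part 1.

*Step 6: Proof of part 2.* Let $n_0=0$. The cells satisfy $C_{-\tau}=-C_\tau$. Applying (9) to $K_i$ and $-K_i$ gives

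$$\langle K_i,\theta_i\rangle\ge\frac\gamma2\|\theta_i\|^2$$

on every stable row. Since $\|K\|_F\lesssim\sqrt d$, the unstable rows contribute $\lesssim\sqrt\varepsilon\,d$ in absolute value to the sum of either side.

On the other hand, $K^0=Gb$, so (11) and (13) give

$$|\langle K,\theta\rangle|\le\|b\|_F\|G^T\theta\|_F+\|K-K^0\|_F\|\theta\|_F\lesssim\delta d.$$

Hence $\|\theta\|_F^2\le\Lambda^C\varepsilon^{1/6}d\le\varepsilon^{1/7}d$ for large $C_0$. ∎

## B. Proof of Theorem 2

Constants in this section may depend on $\sigma$, $\gamma$ and the limit of $S/d$.

### B.1 The Upper Bound

Apply (4) to every set of $n$ columns of $X$, with $t^2=4n\log(ed/n)$. A union bound over the sets and over $n$ shows that, with probability tending to one,

$$\|(\Sigma-\mathrm{Id})_{II}\|_2\le C_1(|I|/d)^{1/4}\quad\text{for all }I\subset\{1,\dots,d\}.\tag{16}$$

With probability tending to one, we also have $J(\theta)=O(d)$ for all binary $\theta$. Almost surely, the numbers $r_i$ are distinct at every binary $\theta$, because their differences are non-zero polynomials in $(X,\xi)$.

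Choose $\beta$ with $C_1\beta^{1/4}\le\gamma/4$. Each step of the first phase flips exactly $\lfloor\beta d\rfloor$ weights. By (3) and (16), it lowers $J$ by at least $\gamma\lfloor\beta d\rfloor/2$. The first phase therefore has $O(1)$ steps.

In the second phase, let $\kappa_j=1+\gamma-\gamma2^{-j-1}$, and let $\beta_jd$ be the number of flips at step $j$. Then $\beta_0\le\beta$. If $h$ is the change in the weights at step $j$, then $\|h\|^2=4\beta_jd$, and $M$ changes by $-h-(\Sigma-\mathrm{Id})h$.

The term $-h$ leaves $r_i<\kappa_j$ at an unflipped weight. At a flipped weight, it gives the new value $2-r_i\le\kappa_j$. Any weight flipped at step $j+1$ must therefore satisfy

$$|((\Sigma-\mathrm{Id})h)_i|\ge\kappa_{j+1}-\kappa_j=\gamma2^{-j-2}.$$

Apply (16) to the union of the support of $h$ and $\min(\beta_j,\beta_{j+1})d$ such weights. This gives

$$\min(\beta_j,\beta_{j+1})\le C_2\,4^j\beta_j^{3/2},$$

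where $C_2\ge1$ does not depend on $\beta$.

Put $t_j=(16C_2)^2\,16^j\beta_j$, and decrease $\beta$ so that $t_0\le1/2$. If $0<t_j\le1/2$, the right side above is less than $\beta_j$. The minimum is then $\beta_{j+1}$, and $t_{j+1}\le t_j^{3/2}$.

After $O(\log\log d)$ steps we have $\beta_j<1/d$, so no weight flips. All later thresholds are larger, and the weights never change again. They satisfy $r_i<1+\gamma$ for every $i$. ∎

### B.2 The Lower Bound

Take $n_0=1$, $T=\theta^*/\sqrt d$ and a sufficiently large constant $\Lambda\ge1/\gamma$. Assumption (A2) holds on the event $\|y\|^2\le2(1+\sigma^2)Sd$. Its complement has exponentially small probability, and there we may replace the labels by zero for the purpose of applying Theorem 1.

Bounding the Gaussian density by its maximum gives, for every $v\in\mathbb R^S$,

$$\mathbb P\big(\|\xi-v\|\le t\sqrt S\big)\le(\sqrt e\,t)^S.$$

Choose a constant $t>0$ for which the right side is at most $4^{-d}$. Condition on $X$ and take a union bound over the $2^d$ binary vectors. Except with probability $2^{-d}$, all of them satisfy

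$$\|p\|^2=\frac{\|y-X\theta\|^2}{S^2}\ge\frac{\sigma^2t^2d}{S}.$$

For a sufficiently small constant $\varepsilon$, this contradicts the conclusion of part 1 of Theorem 1. Since $Q=1$ and $1-\gamma\le1-1/\Lambda$, more than $\varepsilon d$ weights must be unstable. ∎

## C. Proof of Proposition 1

We use the following theorem of Turner, Meka and Rigollet (2020). Suppose $S\to\infty$ and $S=o(n)$, and let $Y_1,\dots,Y_n$ be independent standard Gaussian vectors in $\mathbb R^S$. For each fixed $c>1$, with probability tending to one,

$$\min_{\eta\in\{-1,+1\}^n}\Big\|\sum_i\eta_iY_i\Big\|_\infty\le c\sqrt{\pi n/2}\;2^{-n/S}.$$

Apply it with $c=3/2$ to $y$ and the $d$ columns of $X$. By reversing all signs if necessary, we may give $y$ the sign $-1$. Every minimizer of $J$ then satisfies

$$\|y-X\theta\|\le2\sqrt{Sd}\;2^{-d/S}.$$

With probability tending to one, all columns of $X$ have norm at most $2\sqrt S$. Hence

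$$\max_i|M_i|\le4\sqrt d\;2^{-d/S}=d^{-\Omega(\log d)},$$

which proves part 1.

For part 2, apply Theorem 1 with $n_0=0$, $\Lambda=2\log^2d$ and $\varepsilon=\Lambda^{-C_0}$. Assumption (A2) holds with probability tending to one, and its failure is handled as in Appendix B.2. Also $\varepsilon d\to\infty$, and $2\rho=1-1/\log^2d$ satisfies (2). Stability of all weights would imply $d=\|\theta\|^2\le\varepsilon^{1/7}d$, a contradiction. ∎
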